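\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Stability of the spectral gap of binary collision processes]
{On the stability of the spectral gap of the Kac walk and other binary collision processes under bounded perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a perturbation theorem for binary collision processes given by simple averages, with a general single-site space and any number of conserved quantities. Suppose that the spectral gap on the complete graph is at least $\gamma\in(0,\frac12]$ for all system sizes and all values of the conserved quantities. We show that the gap stays bounded below when the single-site measures are multiplied by arbitrary site-dependent measurable weights with values in $[1,K]$. No smallness of $K$ is required, the bound is uniform over all such models, and it tends to $\gamma/K^2$ for large systems. Under the same assumption, the perturbed process in a $d$-dimensional cube of side $N$ has a gap of order at least $N^{-2}$. This remains true with nearest neighbor interactions whose oscillations are bounded by a constant less than $\log\frac{2d}{2d-1}$. The proofs use no local limit theorem. We also give a necessary and sufficient condition for a uniform gap in terms of finite-size gaps and two-site correlations. The results apply to disordered Kac walks, weighted random permutations, Ginzburg--Landau models and zero-range processes.
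\end{abstract}

\maketitle

\section{Introduction}

Many proofs of hydrodynamic limits require that the process in a cube of side $N$ relax in a time of order $N^2$, uniformly in the conserved quantities (cf. \cite{KL}). For binary collision processes which are reversible with respect to a homogeneous product measure, Sasada \cite{S} reduced this estimate to a single question. She compared the lattice with the complete graph, and a general collision rule with the simple average. Apart from a two-site estimate, what remains is to decide whether the process of simple averages on the complete graph has a uniform gap. As she pointed out, this depends only on the triplet formed by the state space, the conservation law and the single-site measure. A uniform gap of this type is also a hypothesis in the work of Bannai and Sasada \cite{BS} on nongradient systems.

In this paper we prove a third comparison theorem, in which the measure is changed. Without a conservation law this is classical: one applies the perturbation lemma of Holley and Stroock \cite{HS} at each site and tensorizes. With a conservation law there is no tensorization, and the lemma loses a factor which is exponential in the number of sites.

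This difficulty has been overcome for particular models, by combining the recursion of Lu and Yau \cite{LY} or of Carlen, Carvalho and Loss \cite{CCL}, or a renormalization scheme, with local limit theorems. Examples are zero-range processes \cite{LSV}, Ginzburg--Landau models \cite{LPY,Ca03,MO} and the exclusion process with site disorder \cite{Ca04}. Such arguments need uniform control of a whole exponential family, and they are not available when the number of conserved quantities grows with the system. Caputo \cite{Ca08} found a general method which avoids limit theorems. Used as a perturbation method, it covers only small perturbations, and this restriction appears in his results on non-homogeneous Kac models and non-uniform random permutations. The recent sharp results on arbitrary graphs \cite{KQS,CQS} use the polynomial eigenfunctions of exchange models, a structure which a general perturbation destroys.

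We remove the smallness condition for every model which has a uniform gap. Bounded site-dependent weights always preserve that property, with constants which do not depend on the state space or on the number of conserved quantities (Theorem \ref{thm:main}). The perturbed lattice process then satisfies the diffusive lower bound, also in the presence of interactions below an explicit threshold which depends only on $d$ (Theorem \ref{thm:interaction}).

We begin with the Kac walk. Let $\nu_{N,\omega}$ be the uniform probability measure on $\{\eta\in\R^N;\ \sum_i\xi(\eta_i)=\omega\}$, where $\xi(\eta_i)=\eta_i^2$. For measurable functions $w_1,\dots,w_N$ with values in $[1,K]$, let
\begin{equation}\label{eq:nuw}
\nu^w_{N,\omega}(d\eta)=\frac1Z\prod_{i=1}^N w_i(\eta_i)\,\nu_{N,\omega}(d\eta),
\end{equation}
where $Z$ always denotes a normalizing constant. For any law $\pi$ of $N\ge2$ variables and any unordered pair $b=\{i,j\}$, let $\F_b$ be the $\sigma$-algebra generated by the variables with index outside $b$, and put $D_bf=\pi(f|\F_b)-f$. The binary collision process given by simple averages has the generator $\frac1N\sum_bD_b$. Its spectral gap $\la^*(\pi)$ is the largest $\la\in[0,\infty]$ such that
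\begin{equation}\label{eq:gap}
\la\Var_\pi(f)\le\frac1N\sum_b\pi((D_bf)^2),\qquad f\in L^2(\pi).
\end{equation}
By \cite{CCL}, $\la^*(\nu_{N,\omega})=\frac{N+2}{4N}$ for $\omega>0$. Let $\bar\la(N)$ be the infimum of $\la^*(\nu^w_{N,\omega})$ over $\omega$ and over all weights with values in $[1,K]$. We recall Theorem 3.1 of \cite{Ca08}.

\begin{theorem}[Caputo]
For $N\ge2$,
\[
\bar\la(N)\ge(3\bar\la(3)-1)\Big(1-\frac2N\Big)+\frac1N .
\]
\end{theorem}

This gives a uniform bound if $\bar\la(3)>\frac13$, which is the case when $K$ is close to $1$. Our first result holds for all $K$.

\begin{theorem}\label{thm:kac}
Let $\gamma=\frac14$, $M=K^3/\gamma$ and $B=(M+1)K^{2M+5}$. For all $N\ge2$, all $\omega$ and all weights with values in $[1,K]$,
\begin{equation}\label{eq:main}
\la^*(\nu^w_{N,\omega})\ge\frac{\gamma}{K^2}\,\frac{N}{N+B}.
\end{equation}
In particular, $\inf_N\bar\la(N)>0$ for every $K$.
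\end{theorem}

Next, we consider the local version. Let $\La_N=\{1,\dots,N\}^d$ and let $E_N$ be its set of nearest neighbor bonds. In addition to the site weights, we allow measurable bond weights $W_e$ with values in $[1,L]$:
\begin{equation}\label{eq:gibbs}
\pi(d\eta)=\frac1Z\prod_{e=\{x,y\}\in E_N}W_e(\eta_x,\eta_y)\,\nu^w_{|\La_N|,\omega}(d\eta).
\end{equation}
Let $\la^{*,loc}(\pi)$ be the spectral gap of $\sum_{e\in E_N}D_e$ in $L^2(\pi)$.

\begin{theorem}\label{thm:nn}
There is $C=C(d,K,L)<\infty$ such that every measure \eqref{eq:gibbs} with $N\ge2$ satisfies
\begin{equation}\label{eq:nn}
\la^{*,loc}(\pi)\ge\frac{\la^*(\pi)}{CN^2}.
\end{equation}
\end{theorem}

For $K=L=1$ this is the comparison theorem of \cite{S}, whose proof rests on invariance under permutations. For the exclusion process with site disorder, the corresponding moving particle lemma is due to Quastel and Yau, see \cite{Q}. We recover the invariance on a random set of sites by a representation of Edwards--Sokal type \cite{ES}.

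The key to Theorem \ref{thm:kac} is the best constant $c$ in the inequality
\[
\Var\Big(\sum_i\phi_i(\eta_i)\Big)\le c\sum_i\Var(\phi_i(\eta_i)).
\]
It is the quantity which drives the recursion of \cite{CCL}, and in the sampling literature it measures spectral independence \cite{ALO}. Usually one estimates $c$ in order to bound the gap. We first go in the opposite direction, and show that in the presence of a conservation law a uniform gap forces $c\le1+O(1/N)$. We then show that this bound survives when the weights are switched on continuously. The first step refines the trickle-down argument of Oppenheim \cite{O} by using the conservation law. In the second step a change of the weights is expressed through conditioning, an idea which comes from the field dynamics \cite{CFYZ}, from localization schemes \cite{CE} and from their trickle-down theorems \cite{AKV,CCCYZ}. The additional difficulty here is that conditioning produces small systems, for which $c$ is not close to $1$.

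Theorems \ref{thm:kac} and \ref{thm:nn} are proved in the next two subsections. The proofs use only the following two properties of the reference measures, with $\gamma\in(0,\frac12]$.

\begin{itemize}
\item[(A)] $\nu_{N,\omega}$ is concentrated on $\{\sum_i\xi(\eta_i)=\omega\}$ and is invariant under permutations. For every nonempty set $A$ of indices, the conditional law of $\eta_A=(\eta_i)_{i\in A}$ given the other variables is $\nu_{|A|,\omega'}$ with $\omega'=\omega-\sum_{i\notin A}\xi(\eta_i)$.
\item[(G)] $\la^*(\nu_{N,\omega})\ge\gamma$ for all $N\ge2$ and all $\omega$.
\end{itemize}

In Section 2 we state the general theorem, characterize (G), and add interactions. Section 3 contains examples.

\subsection{Proof of Theorem \ref{thm:kac}}

A \emph{system of size $n$} is the law $\pi$ of a family $(\zeta_i)_{i\in I}$, $|I|=n$, of variables with values in standard Borel spaces. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\tau(\pi)=1/\la^*(\pi)$ if $n\ge2$. Let $c(\pi)$ be the smallest $c\ge1$ such that
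\begin{equation}\label{eq:c}
\Var_\pi\Big(\sum_i\phi_i\Big)\le c\sum_i\Var_\pi(\phi_i)
\end{equation}
for all square integrable $\phi_i=\phi_i(\zeta_i)$. By Schwarz's inequality, $c(\pi)\le n$. Taking the adjoint of the map $(\phi_i)\mapsto\sum_i\phi_i$ on centered functions, we see that \eqref{eq:c} is equivalent to
\begin{equation}\label{eq:dual}
\sum_i\Var_\pi(\pi(f|\zeta_i))\le c\Var_\pi(f),\qquad f\in L^2(\pi).
\end{equation}
We define the \emph{defect} of $\pi$ by
\[
\delta(\pi)=n-\frac{n}{c(\pi)} .
\]
With $x=n/c=n-\delta$, we have
\begin{equation}\label{eq:x}
x\ge1,\qquad c-1=\frac{\delta}{x},\qquad c(c-1)=\frac{n\delta}{x^2}.
\end{equation}

If $c=c(\pi)>1$, there is a sequence of families of centered functions $\phi_i$ with $\sum_i\|\phi_i\|^2=1$ such that $F=\sum_i\phi_i$ satisfies $\|F\|^2=c+o(1)$. We call it a maximizing sequence and omit its index. For $g_i=\pi(F|\zeta_i)$, \eqref{eq:dual} gives
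\begin{equation}\label{eq:eigen}
\sum_i\|g_i-c\phi_i\|^2\le c\|F\|^2-2c\|F\|^2+c^2=o(1).
\end{equation}

A class $\C$ of systems is \emph{$r$-hereditary} if, for every $\pi\in\C$ and $i\in I$, there is a set $I'\subset I\setminus\{i\}$ with $|I'|\ge|I|-r$ and with the following properties. The variables $\zeta_j$, $j\notin I'$, are functions of $\zeta_i$. If $I'\neq\emptyset$, the conditional law of $(\zeta_j)_{j\in I'}$ given $\zeta_i$ belongs to $\C$ almost surely. Thus a $1$-hereditary class is one which is closed under conditioning. The case $r>1$ is needed only in Section 2.

A system is \emph{conservative} if, for every $b=\{i,j\}$ and every $\F_b$-measurable $h\in L^2(\pi)$, the function $\pi(h|\zeta_i,\zeta_j)$ is almost surely equal to an $\F_b$-measurable function. The measures \eqref{eq:nuw} are conservative. Indeed, by (A) this conditional expectation is a function of $\omega-\xi(\eta_i)-\xi(\eta_j)=\sum_{k\notin b}\xi(\eta_k)$.

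\begin{lemma}\label{lem:defect}
Let $\C$ be a $1$-hereditary class of conservative systems. If $\la^*(\pi)\ge\gamma>0$ for all $\pi\in\C$ of size at least $2$, then $\delta(\pi)\le1/\gamma$ for all $\pi\in\C$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the defect is $0$. Let $n\ge2$, and suppose that $\delta=\delta(\pi)>1/\gamma$. Put $x=n-\delta$ and $y=\max\{x-1,1\}$. The conditional laws given one variable have defect at most $\min\{\delta,n-2\}$. Hence they satisfy \eqref{eq:dual} with the constant $c'=(n-1)/y$.

Take a maximizing sequence, and for $i\ne j$ let
\[
G_{ij}=\pi(F|\zeta_i,\zeta_j),\qquad R_{ij}=G_{ij}-c(\phi_i+\phi_j).
\]
We estimate $\sum_{i\ne j}\|R_{ij}\|^2$, a sum over ordered pairs, from both sides.

Let $b=\{i,j\}$. Since $\pi$ is conservative, $G_{ij}-\phi_i-\phi_j$ is $\F_b$-measurable, and so is $F-\phi_i-\phi_j$. Therefore $D_bR_{ij}=(1-c)D_bF$. As $D_b$ is a contraction, \eqref{eq:gap} yields
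\begin{equation}\label{eq:Rlower}
\sum_{i\ne j}\|R_{ij}\|^2\ge2(c-1)^2\sum_b\|D_bF\|^2\ge2n\gamma\,c\,(c-1)^2+o(1).
\end{equation}

On the other hand, \eqref{eq:dual} for the conditional law given $\zeta_i$ gives
\[
\sum_{j:\,j\ne i}\big(\|G_{ij}\|^2-\|g_i\|^2\big)\le c'\big(\|F\|^2-\|g_i\|^2\big).
\]
By \eqref{eq:eigen}, $\sum_i\|g_i\|^2=c^2+o(1)$. Summing over $i$, we get
\[
\sum_{i\ne j}\|G_{ij}\|^2\le(n-1)c^2+cc'(n-c)+o(1).
\]
Moreover,
\begin{align*}
\sum_{i\ne j}\pi\big(G_{ij}(\phi_i+\phi_j)\big)&=2(n-1)\|F\|^2,\\
\sum_{i\ne j}\|\phi_i+\phi_j\|^2&=2(n-1)+2(\|F\|^2-1).
\end{align*}
Expanding the squares, we obtain
\[
\sum_{i\ne j}\|R_{ij}\|^2\le c\,\{(n-c)(c'-c)+c(c-1)\}+o(1).
\]
Together with \eqref{eq:Rlower}, this shows that
\begin{equation}\label{eq:recursion}
2n\gamma(c-1)^2\le(n-c)(c'-c)+c(c-1).
\end{equation}
Since $y\ge x-1$,
\[
c'-c=\frac{(n-1)x-ny}{xy}\le\frac{\delta}{xy},\qquad 0\le n-c=\frac{n(x-1)}{x}\le\frac{ny}{x}.
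\]
By \eqref{eq:x}, the right hand side of \eqref{eq:recursion} is thus at most $2n\delta/x^2$, while the left hand side equals $2n\gamma\delta^2/x^2$. So $\delta\le1/\gamma$, a contradiction.
\end{proof}

We now switch on the weights. For a bounded function $\Psi$, let $\pi_t=e^{t\Psi}\pi/Z$, $c(t)=c(\pi_t)$ and $\tau(t)=\tau(\pi_t)$. Both $\Var_\pi(f)$ and $\pi((D_bf)^2)$ are minima of $\pi((f-g)^2)$, over constant and over $\F_b$-measurable $g$ respectively. Hence a change of measure whose density has $\sup/\inf\le R$ changes $c$ and $\tau$ by a factor at most $R$. This is the argument of \cite{HS}. In particular $c(t)$ is locally Lipschitz, and so is $\tau(t)$ if $\tau(0)<\infty$. We write
\[
\partial^-u(t)=\limsup_{h\downarrow0}\frac{u(t)-u(t-h)}{h}.
\]

\begin{lemma}\label{lem:derivative}
Fix $t>0$. All functions $\psi$ below take values in $[0,1]$, and all conditional laws are taken under $\pi_t$.

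\emph{(i)} Let $\Psi=\sum_i\psi_i(\zeta_i)$, $c=c(t)>1$ and $\varepsilon\ge0$. Suppose that the conditional laws given one variable satisfy \eqref{eq:c} with the constant $c+\varepsilon$. Then
\[
\partial^-c(t)\le n\varepsilon+c(c-1).
\]

\emph{(ii)} Let $\Psi=\sum_{e\in J}\psi_e(\zeta_{A_e})$, where $J$ is finite, $A_e\subset I$ and $|A_e|\le k\le n-2$. Let $0<\tau=\tau(t)\le\tau'<\infty$. Suppose that, for each $e$, the conditional laws of the other variables given $\zeta_{A_e}$ have gap at least $1/\tau'$. Suppose also that the law of $(\zeta_{A_e})_{e\in J}$ under $\pi_t$ satisfies \eqref{eq:c} with the constant $\bar c$. Then
\[
\partial^-\tau(t)\le\bar c\,\tau+|J|\Big(\frac{n}{n-k}\tau'-\tau\Big).
\]
\end{lemma}

\begin{proof}
In case (i), let $C(u)=c(u)$, take a maximizing sequence for $\pi_t$, and put $\Gamma=\sum_i\phi_i^2$. In case (ii), let $C(u)=\tau(u)$, take a sequence of centered functions $F$ approaching equality in \eqref{eq:gap} for $\pi_t$, and put $\Gamma=\frac1n\sum_b(D_bF)^2$, with $D_b$ defined by $\pi_t$. After normalization, in both cases $\pi_t(F)=0$, $\pi_t(\Gamma)=1$ and $\pi_t(F^2)=C(t)+o(1)$. By the minimizing property recalled above,
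\[
\Var_{\pi_{t-h}}(F)\le C(t-h)\,\pi_{t-h}(\Gamma).
\]
Multiply by $\pi_t(e^{-h\Psi})$ and expand in $h$. Since $\pi_t(e^{-h\Psi}F)=O(h)$, we get
\[
\pi_t(F^2)-h\,\pi_t(\Psi F^2)\le C(t-h)\{1-h\,\pi_t(\Psi\Gamma)\}+O(h^2),
\]
uniformly along the sequence. We first pass to the limit along the sequence and then let $h\downarrow0$. This gives
\begin{equation}\label{eq:derivative}
\partial^-C(t)\le\limsup\pi_t\big(\Psi\,(F^2-C(t)\Gamma)\big).
\end{equation}

In case (i),
\[
\pi_t(F^2|\zeta_i)=\Var_{\pi_t}(F|\zeta_i)+g_i^2\le(c+\varepsilon)\,\pi_t(\Gamma-\phi_i^2|\zeta_i)+g_i^2 .
\]
We multiply by $\psi_i$, integrate, and use \eqref{eq:eigen}:
\[
\pi_t\big(\psi_i(F^2-c\Gamma)\big)\le\varepsilon+c(c-1)\,\pi_t(\phi_i^2)+o(1).
\]
Summing over $i$ proves (i).

In case (ii), \eqref{eq:gap} for the conditional law gives
\[
\Var_{\pi_t}(F|\zeta_{A_e})\le\frac{n\tau'}{n-k}\,\pi_t(\Gamma|\zeta_{A_e}).
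\]
Hence
\[
\pi_t\big(\psi_e(F^2-\tau\Gamma)\big)\le\frac{n}{n-k}\tau'-\tau+\Var_{\pi_t}\big(\pi_t(F|\zeta_{A_e})\big).
\]
By \eqref{eq:dual}, the last terms add up to at most $\bar c\,\tau$. This proves (ii).
\end{proof}

The next lemma is a perturbation estimate for the defect. Its constants do not depend on the size of the system.

\begin{lemma}\label{lem:tilt}
Let $\C$ be an $r$-hereditary class, $a\ge0$ and $M_0>0$. Suppose that every $\pi\in\C$ of size $n$ satisfies $\delta(\pi)\le an+M_0$. Then, for $\pi\in\C$ of size $n$, $\Psi=\sum_i\psi_i(\zeta_i)$ with $0\le\psi_i\le1$, and $t\ge0$,
\[
\delta(\pi_t)\le e^tan+e^{st}M_0,\qquad s=r^2+r+1 .
\]
\end{lemma}

\begin{proof}
Fix $s'>s$ and $M'>M_0$, and put $a(t)=e^ta$ and $M(t)=e^{s't}M'$. It suffices to show that $\delta(\pi_t)<a(t)n+M(t)$ for all $t\ge0$. We use induction on $n$, the case $n=1$ being trivial. If the claim fails, there is a first time $t>0$ at which equality holds. At this time
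\begin{equation}\label{eq:touch}
\partial^-\delta(\pi_t)\ge a(t)n+s'M(t).
\end{equation}
Also $c=c(t)>1$ and $x=n/c=(1-a(t))n-M(t)\ge1$.

Consider a conditional law of $\pi_t$ given $\zeta_i$, and let $c'$ be its constant in \eqref{eq:c}. If $I'=\emptyset$, then $c'=1$. Otherwise, after the constant variables are removed, this law is a member of $\C$ of size $n'\in[n-r,n-1]$, tilted with the same $t$. By induction, $x'=n'/c'$ satisfies
\[
x'\ge(1-a(t))n'-M(t)\ge x-r .
\]
Since also $x'\ge1$, we have $x\le(r+1)x'$. Therefore
\[
c'-c=\frac{n'x-nx'}{xx'}\le\frac{(n-n')M(t)}{xx'}\le\frac{r(r+1)M(t)}{x^2}.
\]
By Lemma \ref{lem:derivative} (i) and \eqref{eq:x},
\[
\partial^-\delta(\pi_t)=\frac{x^2}{n}\,\partial^-c(t)\le r(r+1)M(t)+\delta(\pi_t)=a(t)n+sM(t).
\]
This contradicts \eqref{eq:touch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kac}]
We may assume $K>1$. Let $\pi=\nu_{N,\omega}$, $\psi_i=\log w_i/\log K$ and $\Psi=\sum_i\psi_i$, so that $\pi_{\log K}=\nu^w_{N,\omega}$. By (A) and (G), Lemma \ref{lem:defect} applies to the class of all $\nu_{N,\omega}$. Lemma \ref{lem:tilt} with $r=1$, $a=0$ and $M_0=1/\gamma$ then shows that $\delta(\pi_t)\le M$ for $0\le t\le\log K$. By \eqref{eq:x},
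\begin{equation}\label{eq:cbound}
c(t)\le M+1,\qquad c(t)=1+\frac{c(t)\,\delta(\pi_t)}{N}\le1+\frac{M(M+1)}{N}.
\end{equation}
Put
\[
B_t=(M+1)e^{(2M+5)t},\qquad T_N(t)=\frac{e^{2t}}{\gamma}\Big(1+\frac{B_t}{N}\Big).
\]
We prove by induction on $N$ that $\tau(t)<T_N(t)$ on $[0,\log K]$, for all $\omega$ and all weights. At $t=\log K$ this gives \eqref{eq:main}.

For $N=2$ we have $\tau(t)\le2\le1/\gamma$. Let $N\ge3$. The claim holds at $t=0$ by (G). If it fails, then at the first time of equality
\begin{equation}\label{eq:touch2}
\gamma e^{-2t}\,\partial^-\tau(t)\ge\gamma e^{-2t}\,T_N'(t)=2+\frac{(2M+7)B_t}{N}.
\end{equation}
We apply Lemma \ref{lem:derivative} (ii) with $k=1$, $|J|=N$ and $\tau'=T_{N-1}(t)$. Using \eqref{eq:cbound} and $N\ge3$, we find
\begin{align*}
\gamma e^{-2t}\,\partial^-\tau(t)
&\le c(t)\Big(1+\frac{B_t}{N}\Big)+1+\frac1{N-1}+\frac{(2N-1)B_t}{(N-1)^2}\\
&\le2+\frac{M^2+M+2+(M+5)B_t}{N}.
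\end{align*}
Since $(M+2)B_t\ge(M+2)(M+1)>M^2+M+2$, this contradicts \eqref{eq:touch2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nn}}

Let $D^0_{x,y}$ be the operator $D_{\{x,y\}}$ of the reference measures. By (A), it averages over $(\eta_x,\eta_y)$ with the law $\nu_{2,\xi(\eta_x)+\xi(\eta_y)}$ and subtracts the identity. We first recall the path estimate of \cite{S}. For any reference measure $\nu=\nu_{n,\omega}$ and distinct indices $z_0,\dots,z_r$,
\begin{equation}\label{eq:path0}
\nu((D^0_{z_0,z_r}f)^2)\le16\,r\sum_{i=1}^r\nu((D^0_{z_{i-1},z_i}f)^2).
\end{equation}
To see this, let $\sigma_{x,y}$ be the isometry of $L^2(\nu)$ which exchanges $\eta_x$ and $\eta_y$. It fixes $f+D^0_{x,y}f$, so $\|\sigma_{x,y}f-f\|\le2\|D^0_{x,y}f\|$. For $\sigma=\sigma_{z_0,z_{r-1}}$ we have $D^0_{z_0,z_r}=\sigma D^0_{z_{r-1},z_r}\sigma$, and hence
\[
\|D^0_{z_0,z_r}f\|\le\|D^0_{z_{r-1},z_r}f\|+\|\sigma f-f\|.
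\]
The exchange $\sigma$ is a product of the $\sigma_{z_{i-1},z_i}$, $i<r$, each used at most twice. Thus $\|D^0_{z_0,z_r}f\|\le4\sum_i\|D^0_{z_{i-1},z_i}f\|$, which gives \eqref{eq:path0}.

Let $\pi$ be as in \eqref{eq:gibbs}, and put $R=KL^{2d}$ and $a_{x,y}=\pi((D^0_{x,y}f)^2)$. Given the variables outside a set $A$, the law of $\eta_A$ has a density with respect to a reference measure for which $\sup/\inf\le R^{|A|}$. Taking $A=\{x,y\}$, we obtain
\begin{equation}\label{eq:twosite}
\pi((D_{\{x,y\}}f)^2)\le a_{x,y}\le R^2\,\pi((D_{\{x,y\}}f)^2).
\end{equation}

\begin{lemma}\label{lem:moving}
There is $T<\infty$, depending only on $R$, such that for every self-avoiding nearest neighbor path $z_0,\dots,z_r$ in $\La_N$ and every $f\in L^2(\pi)$,
\[
a_{z_0,z_r}\le T\,r\sum_{i=1}^ra_{z_{i-1},z_i}.
\]
\end{lemma}

\begin{proof}
Fix $\pi$, and let $T_r$ be the best constant for paths with $r$ steps. Conditioning on the variables outside the path and using \eqref{eq:path0}, we get the rough bound $T_r\le16R^{r+1}$.

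Given $\eta$, mark each site $x$ with probability $1-1/w_x(\eta_x)$ and each bond $e=\{x,y\}$ with probability $1-1/W_e(\eta_x,\eta_y)$, independently. Let $\mathbb E$ denote the joint expectation. Call a site \emph{free} if it is unmarked and belongs to no marked bond. Given the marks, the law of $\eta$ is proportional to
\[
\prod_{x\text{ marked}}(w_x-1)\prod_{e\text{ marked}}(W_e-1)\;\nu_{|\La_N|,\omega}.
\]
These factors do not involve the free variables. So, given the marks and the other variables, the free variables are distributed according to a reference measure.

On the event that $z_0$ and $z_r$ are free, we may therefore apply \eqref{eq:path0} to the sequence of free sites on the path. Given $\eta$, this event has probability at least $R^{-2}$. Let $A_{ij}$ be the event that $z_i$ and $z_j$ are free and that $z_{i+1},\dots,z_{j-1}$ are not. Then
\[
a_{z_0,z_r}\le16R^2\,r\sum_{0\le i<j\le r}\mathbb E\big[1_{A_{ij}}(D^0_{z_i,z_j}f)^2\big].
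\]
The sites $z_{i+1},z_{i+3},\dots$ are pairwise non-adjacent, since the lattice is bipartite. Given $\eta$, they are free independently, each with probability at least $1/R$. Thus the conditional probability of $A_{ij}$ is at most $p_{j-i}$, where $p_s=(1-1/R)^{\lfloor s/2\rfloor}$ and $p_1=1$. It follows that
\[
a_{z_0,z_r}\le16R^2\,r\sum_{0\le i<j\le r}p_{j-i}\,a_{z_i,z_j}.
\]
Each bond of the path lies in at most $s$ subpaths with $s$ steps, so
\[
T_r\le16R^2\sum_{s=1}^rs^2p_sT_s .
\]
Choose $s_0=s_0(R)$ with $16R^2\sum_{s>s_0}s^2p_s\le\frac12$. The maximum of $T_r$ over the finitely many possible lengths is finite, and hence
\[
\max_rT_r\le32R^2\sum_{s\le s_0}s^2\cdot16R^{s+1}=:T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nn}]
Join each pair of sites by a path which adjusts the coordinates one after another, in a fixed order. Each path has at most $dN$ steps, and each bond is used by at most $N^{d+1}$ paths. By Lemma \ref{lem:moving} and \eqref{eq:twosite},
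\[
\frac1{N^d}\sum_b\pi((D_bf)^2)\le dTR^2N^2\sum_{e\in E_N}\pi((D_ef)^2).
\]
This proves \eqref{eq:nn} with $C=dTR^2$.
\end{proof}

\section{General setting}

Let $X$ be a standard Borel space, $\mu$ a probability measure on $X$, and $\xi:X\to\R^m$ a measurable function. The measure $\nu_{N,\omega}$ is $\mu^N$ conditioned on $\sum_i\xi(\eta_i)=\omega$, where $\omega$ ranges over the possible values of the sum. As in \cite{Ca08,S}, we assume that these conditional laws are chosen measurably in $\omega$ and so that (A) holds. This is the case for the natural choices in all the examples below. We keep the definitions \eqref{eq:nuw} and \eqref{eq:gibbs}.

\begin{theorem}\label{thm:main}
Assume that the triplet $(X,\xi,\mu)$ satisfies \emph{(G)} with $\gamma\in(0,\frac12]$. Let $M=K^3/\gamma$ and $B=(M+1)K^{2M+5}$. Then, for all $N\ge2$, all $\omega$ and all measurable $w_i:X\to[1,K]$,
\begin{equation}\label{eq:gamma1}
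\la^*(\nu^w_{N,\omega})\ge\frac{\gamma}{K^2}\,\frac{N}{N+B}\ge\gamma_1:=\frac{2\gamma}{K^2(2+B)},
\end{equation}
and $c(\nu^w_{N,\omega})\le N/(N-M)$ for $N>M$. Moreover, \eqref{eq:nn} holds for every triplet, with or without \emph{(G)}. In particular, under \emph{(G)},
\[
\la^{*,loc}(\nu^w_{|\La_N|,\omega})\ge\frac{\gamma_1}{C(d,K,1)\,N^2}.
\]
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:kac} used only (A) and (G), and it showed that $\delta(\nu^w_{N,\omega})\le M$. The proof of Theorem \ref{thm:nn} used only (A).
\end{proof}

\begin{remark}
Taking all $w_i$ equal, we see that the existence of a uniform gap depends on $\mu$ only up to densities which are bounded above and away from zero. If $X$ is finite and $\mu$ charges every point, it depends only on $(X,\xi)$.
\end{remark}

\begin{remark}\label{rem:rates}
Other collision rules are treated as in \cite{S}. Suppose that the reversible dynamics on each bond $e$ has a gap at least $\la_0$, whatever the values of the other variables. Then its Dirichlet form dominates $\la_0\,\pi((D_ef)^2)$, and the lattice process has a gap at least $\la_0\,\la^{*,loc}(\pi)$.
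\end{remark}

\begin{remark}\label{rem:product}
If finitely many triplets satisfy (G) with the same $\gamma$, then so does their product, in which all their quantities are conserved. Indeed, $\nu_{N,\omega}$ is then a product, and $\nu(\cdot|\F_b)$ is the tensor product of the corresponding projections. Decompose $L^2$ according to the set of factors in which a function is centered, the function being constant in the others. On a component which is centered in the $l$-th factor, $-\sum_bD_b$ dominates the same operator for that factor.
\end{remark}

We next characterize (G). Let $\la^*(N)=\inf_\omega\la^*(\nu_{N,\omega})$ and $c_N=\sup_\omega c(\nu_{N,\omega})$.

\begin{theorem}\label{thm:criterion}
The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\inf_{N\ge2}\la^*(N)>0$.
\item[(ii)] $\la^*(N)>0$ for each $N\ge2$, and $c_N=1+O(1/N)$.
\item[(iii)] $\la^*(N)>0$ for each $N\ge2$, and $\limsup_{N\to\infty}c_N<2$.
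\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:defect} shows that (i) implies (ii), and (ii) clearly implies (iii). To deduce (i) from (iii), we combine the recursions of \cite{CCL} and \cite{Ca08}. Put $\ell_N=N\la^*(N)$. By \eqref{eq:dual}, for $\nu=\nu_{N,\omega}$ and $N\ge3$,
\[
(N-c_N)\Var_\nu(f)\le\sum_i\nu(\Var_\nu(f|\eta_i))\le\frac{N-2}{\ell_{N-1}}\sum_b\nu((D_bf)^2).
\]
So $\ell_N\ge(1+\frac{2-c_N}{N-2})\ell_{N-1}$, and (iii) gives $\ell_N\to\infty$.

Now let $N\ge4$, $H=-\sum_bD_b$ and $H_i=-\sum_{b\not\ni i}D_b$. Write $H^2=H+P+Q$, where $P$ collects the products $D_bD_{b'}$ with $|b\cap b'|=1$ and $Q$ those with $b\cap b'=\emptyset$. By (A), the projections $-D_b$ and $-D_{b'}$ commute for disjoint pairs, so $Q\ge0$. Hence
\[
\sum_iH_i^2=(N-2)H+(N-3)P+(N-4)Q\le(N-3)H^2+H .
\]
Conditioning on $\eta_i$ gives $H_i^2\ge\ell_{N-1}H_i$, and $\sum_iH_i=(N-2)H$. Since the kernel of $H$ consists of the constants, the spectral theorem yields
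\[
\frac{\ell_N-1}{N-2}\ge\frac{\ell_{N-1}-1}{N-3}.
\]
This nondecreasing sequence is eventually positive. Thus $\liminf_N\la^*(N)>0$, and (i) follows.
\end{proof}

\begin{remark}\label{rem:mu}
Let $\mu_1$ and $\mu_2$ be the infimum and the supremum over $\phi$ of the correlation coefficient of $\phi(\eta_1)$ and $\phi(\eta_2)$ under $\nu_{N,\omega}$. Splitting $(\phi_i)$ into its average over $i$ and a family with sum zero, one finds
\[
c(\nu_{N,\omega})=\max\{1+(N-1)\mu_2,\ 1-\mu_1\},\qquad\mu_1\ge-\frac1{N-1}.
\]
For $N=3$, the inequality $c_3<2$ is the sufficient condition $\mu_2<\frac12$, uniformly in $\omega$, used in \cite{S}. By Theorem \ref{thm:criterion}, the same inequality in the limit $N\to\infty$, together with the positivity of each $\la^*(N)$, is necessary and sufficient. The threshold $2$ is sharp, see Section \ref{sec:sharp}.
\end{remark}

Finally, we allow interactions. The admissible strength does not depend on the triplet, on $\gamma$ or on $K$.

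\begin{theorem}\label{thm:interaction}
Assume \emph{(G)}. Let $(V,E)$ be a finite graph with $|V|\ge2$ whose edges can be partitioned into $q\ge2$ matchings. Let $\pi$ be given by \eqref{eq:gibbs} with $(V,E)$ in place of $(\La_N,E_N)$, where
\[
1\le w_x\le K,\qquad1\le W_e\le L<\frac{q}{q-1}.
\]
Then $\la^*(\pi)\ge\gamma_2$ for a constant $\gamma_2=\gamma_2(\gamma,K,q,L)>0$. In particular, on $\La_N$ with $q=2d$ and $L<\frac{2d}{2d-1}$,
\[
\la^{*,loc}(\pi)\ge\frac{\gamma_2}{C(d,K,L)\,N^2}.
\]
\end{theorem}

\begin{proof}
We may assume $L>1$. For $U\subset V$, let $\nu^w_{U,\omega}$ be the measure \eqref{eq:nuw} on $X^U$ with the weights $(w_x)_{x\in U}$.

We first group sites into blocks. Partition $U$ into sets of one or two sites, and regard the configuration in each block as one variable. By (A), the systems obtained in this way from the measures $\nu^w_{U,\omega}$ are conservative and form a $1$-hereditary class. If there are at least two blocks, every pair of sites lies in the union of two blocks, and such a union contains at most six pairs. By \eqref{eq:gamma1}, these systems have gap at least $\gamma_1/6$. By Lemma \ref{lem:defect}, their defect is at most $6/\gamma_1$. As there are at least $|U|/2$ blocks,
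\begin{equation}\label{eq:blocks}
\frac1c\ge1-\frac{12}{\gamma_1|U|}.
\end{equation}

Next we take the edges as variables. Fix $U$, $\omega$ and the configuration outside $U$. Let $J(U)$ be the set of edges meeting $U$, and suppose that $n=|J(U)|\ge1$. Consider the law of $\zeta_e=(\eta_x,\eta_y)$, $e=\{x,y\}\in J(U)$, under $\nu^w_{U,\omega}$. Conditioning on $\zeta_e$ replaces $U$ by $U\setminus e$. This removes at most $2q-1$ edges from $J(U)$, and their variables are functions of $\zeta_e$. So these edge systems form an $r$-hereditary class with $r=2q-1$.

The edges of one matching meet $U$ in disjoint blocks. We split a sum $\sum_e\phi_e(\zeta_e)$ into $q$ sums over matchings, and use Schwarz's inequality and \eqref{eq:blocks}. Since $n\le q|U|$, an edge system satisfies
\[
\frac1c\ge\frac1q-\frac{12}{\gamma_1n},\qquad\text{that is,}\qquad\delta\le\Big(1-\frac1q\Big)n+\frac{12}{\gamma_1}.
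\]
Put $\psi_e=\log W_e/\log L$ and
\[
\pi_t=\frac1Z\exp\Big(t\sum_{e\in J(U)}\psi_e\Big)\,\nu^w_{U,\omega},\qquad0\le t\le\log L .
\]
By Lemma \ref{lem:tilt}, the edge system under $\pi_t$ has defect at most $an+M_1$, where
\[
a=L\Big(1-\frac1q\Big)<1,\qquad M_1=\frac{12}{\gamma_1}L^{r^2+r+1}.
\]
Thus $x=n/c\ge1$ satisfies $(1-a)n\le x+M_1$, and so
\[
c\le\bar c:=\frac{1+M_1}{1-a}.
\]

We return to the site variables, and let $\tau(t)=1/\la^*(\pi_t)$. We claim that, for $|U|\ge2$ and all choices of $\omega$ and of the outside configuration,
\[
\tau(t)<T(t):=\frac{2L^{3q}}{\gamma_1}\,e^{(\bar c+4q+1)t},\qquad0\le t\le\log L .
\]
For $t=0$ or $J(U)=\emptyset$, this follows from \eqref{eq:gamma1}. For $|U|\le3$ it follows from the argument of \cite{HS}, because $|J(U)|\le3q$. For $|U|\ge4$ we use induction on $|U|$. At a first time of equality, Lemma \ref{lem:derivative} (ii) applies with $A_e=e\cap U$, $k=2$ and $\tau'=T(t)$. It gives
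\[
\partial^-\tau(t)\le\Big(\bar c+\frac{2q|U|}{|U|-2}\Big)T(t)\le(\bar c+4q)\,T(t)<T'(t),
\]
which is impossible. Taking $U=V$, we get the first assertion with $\gamma_2=1/T(\log L)$. The second follows from \eqref{eq:nn}, since $E_N$ splits into $2d$ matchings according to direction and parity.
\end{proof}

\begin{remark}
For the Ising lattice gas, the diffusive bound is known under a strong mixing condition \cite{LY,CM}, and \cite{BCDP} gives a short proof at high temperature. Theorem \ref{thm:interaction} does not cover the whole mixing region. It applies, however, to every triplet satisfying (G) and to arbitrary bounded site disorder.
\end{remark}

\section{Examples}

\subsection{Kac walk and energy exchange model}
The Kac walk satisfies (G) with $\gamma=\frac14$. Its version with velocities in $\R^3$, which conserves momentum and energy, satisfies (G) with $\gamma=\frac13$, see \cite{CGL} and \cite[Section 2.3]{Ca08}. For the energy exchange models of \cite{GKS}, $X=\R_+$, $\xi(\eta)=\eta$, and $\mu$ is the Gamma distribution with shape parameter $\alpha>0$. By \cite[Section 3.2]{S}, (G) holds with $\gamma=\alpha/(2\alpha+1)$. Theorems \ref{thm:main} and \ref{thm:interaction} apply to all three. In particular, the non-homogeneous Kac models of \cite[Section 3.1]{Ca08} have a uniform gap for bounded perturbations of any size.

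\subsection{Random permutations and multi-species exclusion}
Let $X=\{1,\dots,m\}$, let $\mu$ be uniform, and let $\xi(k)$ be the $k$-th unit vector of $\R^m$. A collision exchanges two labels with probability $\frac12$. By the spectrum of random transpositions \cite{DS}, (G) holds with $\gamma=\frac12$ for every $m$.

Take $m=N$ and $\omega=(1,\dots,1)$. For any matrix $(w_i(k))$ with entries in $[1,K]$, the measure $\nu^w_{N,\omega}$ gives a permutation $\sigma$ a probability proportional to $\prod_iw_i(\sigma(i))$. Theorem \ref{thm:main} shows that the weighted random transposition process has a gap at least
\[
\frac{1}{2K^2}\,\frac{N}{N+B},
\]
where $B$ depends only on $K$. In \cite[Section 3.2]{Ca08} a uniform bound was obtained for $K$ close to $1$. On $\La_N$ we obtain the diffusive bound for the multi-species exclusion process given by simple averages, where each species sees its own bounded potential. The constant is independent of the number of species and of their densities.

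\subsection{Ginzburg--Landau model}
Let $X=\R^m$, $\xi(\eta)=\eta$, and let $\mu$ be the standard Gaussian measure. Then (G) holds with $\gamma=\frac12$. By Remark \ref{rem:product} it suffices to check this for $m=1$. On the $k$-th Wiener chaos of the hyperplane, $\nu(\cdot|\F_b)$ acts as $P_b^{\otimes k}$, where $P_b$ averages the two coordinates in $b$. Now $1-P_b^{\otimes k}\ge(1-P_b)\otimes1$ for $k\ge1$, and $\frac1N\sum_b(1-P_b)=\frac12$ on vectors with sum zero.

Let $\pi$ be the canonical measure on $\La_N$ with the Hamiltonian
\[
\sum_x\Big(\frac12|\eta_x|^2+u_x(\eta_x)\Big)+\sum_{e=\{x,y\}\in E_N}\Phi_e(\eta_x,\eta_y).
\]
Assume that the functions $u_x$ and $\Phi_e$ are measurable, with oscillations at most $\log K$ and $\log L$ respectively, where $L<\frac{2d}{2d-1}$. The Gaussian Poincar\'e inequality and the argument of \cite{HS} on two sites give
\[
\pi((D_{\{x,y\}}f)^2)\le\tfrac12K^2L^{4d}\,\pi(|\nabla_xf-\nabla_yf|^2).
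\]
By Theorem \ref{thm:interaction}, for smooth $f$ with bounded gradient,
\[
\Var_\pi(f)\le C'(d,K,L)\,N^2\sum_{\{x,y\}\in E_N}\pi(|\nabla_xf-\nabla_yf|^2).
\]
The constant is independent of $\omega$ and of the spin dimension $m$. The works \cite{LPY,Ca03,MO} concern scalar spins without interaction and assume bounds on derivatives of the perturbation. On the other hand, \cite{Ca03,MO} allow non-Gaussian convex parts, and \cite{LPY,MO} prove a logarithmic Sobolev inequality, which we do not.

\subsection{Zero-range processes}
Let $X=\{0,1,2,\dots\}$, $\xi(\eta)=\eta$, and let $\mu$ be a Poisson distribution. By \cite[Section 3.3]{S}, (G) holds. Take arbitrary weights $w_x:X\to[1,K]$, and let a particle jump from $x$ to each neighbor at the rate
\[
g_x(k)=k\,\frac{w_x(k-1)}{w_x(k)}\qquad\text{when }\eta_x=k\ge1 .
\]
This zero-range process is reversible with respect to $\nu^w_{|\La_N|,\omega}$.

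On two sites the reference measure $\nu$ is binomial, and independent walkers satisfy
\[
2\Var_\nu(f)\le\nu\big(\eta_x\{f(\eta_x-1,\eta_y+1)-f(\eta_x,\eta_y)\}^2\big).
\]
For $\nu^w=w_xw_y\,\nu/Z$ we have $g_x(\eta_x)\,\nu^w\ge\eta_x\,\nu/Z$ and $\Var_{\nu^w}(f)\le K^2\Var_\nu(f)/Z$. So the two-site gap is at least $2/K^2$. By Theorem \ref{thm:main} and Remark \ref{rem:rates}, the process on $\La_N$ has a gap at least $c_0(d,K)N^{-2}$ with $c_0(d,K)>0$, uniformly in the number of particles. These rates need satisfy neither the Lipschitz condition nor the monotonicity condition of \cite{LSV}. An example is $g(k)=2k$ for even $k$ and $g(k)=k/2$ for odd $k$.

\subsection{A model at the threshold}\label{sec:sharp}
We finally show that the condition $\limsup_Nc_N<2$ in Theorem \ref{thm:criterion} cannot be replaced by $\sup_Nc_N\le2$.

Consider first $X=\{0,1\}^2$ with $\xi(s)=s$ and uniform $\mu$. By Remark \ref{rem:product}, it satisfies (G) with $\gamma=\frac12$. Its constants $c_k$ are at most $2$. This is trivial for $k\le2$, and follows from Lemma \ref{lem:defect} for $k\ge4$. For $k=3$ it follows from \eqref{eq:gap}, \eqref{eq:dual} and the identity
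\[
\sum_b\nu((D_bf)^2)=3\Var_\nu(f)-\sum_i\Var_\nu(\nu(f|\eta_i)).
\]

Now add an empty state. Let $X=\{*\}\cup\{0,1\}^2$ with uniform $\mu$, $\xi(*)=0$ and $\xi(s)=(1,s)$. The process is a finite irreducible chain for all $N$ and $\omega$, so $\la^*(N)>0$. The sum $\sum_i\phi(\eta_i)$ is independent of the set of occupied sites. Conditioning on this set, we get $\Var(\sum_i\phi(\eta_i))\le2N\Var(\phi(\eta_1))$. By Remark \ref{rem:mu}, $c_N\le2$ for all $N$.

Take $\omega=(2,1,1)$. There are two particles, and the set of their states is either $\{(0,0),(1,1)\}$ or $\{(0,1),(1,0)\}$, with equal probabilities. Let $f=1$ in the first case and $f=-1$ in the second. Only a collision of the two particles with each other can change $f$. Hence $\sum_b\nu((D_bf)^2)=1=\Var_\nu(f)$, and $\la^*(N)\le1/N$.

\end{document}
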